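\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{prf}{\noindent{\bf Proof:~}}{\hfill$\blacksquare$\medskip}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Coded Cooperative Data Exchange on Undirected Graphs with Arbitrary Broadcast Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded cooperative data exchange, the $n$ clients of a graph hold subsets of $k$ indivisible packets over $F_q$, and they broadcast coded packets to their neighbors until everybody knows everything. Gonen and Langberg proved that the number of broadcasts is hard to approximate within $c\log n$ for some $c>0$, and gave an algorithm whose worst-case guarantee is $O(k\log n)$.

We determine the approximation threshold on undirected graphs for every $q\ge3$, in the more general setting where each client has its own positive broadcast cost. For maximum degree $\Delta$, any $k$ and any placement of the packets, our randomized algorithm has ratio $\ln\Delta+O(\min\{\sqrt{\ln\Delta},\ln\ln(nk)\})$, while ratio $(1-\varepsilon)\ln n$ is NP-hard. For $q=2$ our leading term is $\frac43\ln\Delta$. For unit costs we go below the logarithm. If every unsatisfied client misses at least $D$ packets, the ratio is $O(1+\ln\Delta/D)$, and for fixed $D$ ratio $(1-\varepsilon)\ln n/D$ is NP-hard. For unit costs we also obtain ratio $O(\log\Delta)$ when only some of the clients have to decode.
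\end{abstract}

\section{Introduction}

This paper concerns the cost of exchanging data in a multihop broadcast network. The input is a connected undirected graph $G=(V,E)$ on $n$ clients, a set $X=\{x_1,\dots,x_k\}$ of packets, and, for each client $v$, the set $X_v\subseteq X$ that it holds and the price $w(v)$ of one of its broadcasts. A broadcast carries one packet, possibly coded, to all neighbors of the sender. We seek the cheapest sequence of broadcasts that lets every client recover $X$.

El Rouayheb, Sprintson and Sadeghi \cite{RSS10} posed the problem for complete graphs. Ozgul and Sprintson \cite{OS11} solved the complete case with costs, and Milosavljevic et al.\ \cite{MPRGR12} studied it with \emph{helpers}, which may transmit but need not decode. For general graphs, Courtade, Xie and Wesel \cite{CXW10,CW14} developed cut-set bounds. These are attained in the limit of finely divisible packets. For indivisible packets, \cite{CW14} characterizes the feasible schedules, and estimates the optimum on highly connected regular graphs with randomly placed packets as $k\to\infty$.

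Our starting point is the work of Gonen and Langberg \cite{GL12} on indivisible packets and unit costs. Let $d$ and $\bar d$ be the maximum and the average of $|X_v|$, and let $\Delta$ and $\delta$ be the maximum and minimum degree. For $k$ polynomial in $n$, they prove $\Omega(\log n)$ hardness and the approximation ratio
\begin{equation}\label{eq:GL}
O(\log n)\cdot\min\Big\{\frac{k}{k-d},\ \frac{\Delta}{\delta}\cdot\frac{k}{k-\bar d}\Big\}.
\end{equation}
This is of order $k\log n$ when, for instance, each client misses one packet.

Costs make the problem delicate even for $k=1$, where it is essentially the weighted connected dominating set problem. For that problem Guha and Khuller \cite{GK99} obtain ratio $(1.35+\varepsilon)\ln n$, and Zhou et al.\ \cite{ZRP23} obtain $2\ln\Delta+O(1)$.

\subsection{Our contribution}

Put $\gamma=1$ if $q\ge 3$ and $\gamma=4/3$ if $q=2$. Our main result (Theorem~\ref{th:main}) is a randomized algorithm with ratio
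\[
\gamma\ln\Delta+O\big(\min\{\sqrt{\ln\Delta},\ \ln\ln(nk)\}\big)
\]
for arbitrary positive costs, any $k$ and any sets $X_v$. For $q\ge3$ the leading constant matches the NP-hardness bound of Theorem~\ref{th:hard}.

For unit costs, the setting of (\ref{eq:GL}), we show that missing packets make approximation easier. Let $D\ge k-d$ be the least number of packets missed by an unsatisfied client, let $\ln^+y=\max\{0,\ln y\}$, and let
\begin{equation}\label{eq:L}
L=\min\Big\{\frac{\ln\Delta}{D},\ \ln^+\frac{\Delta}{k-\bar d}\Big\}.
\end{equation}
Theorem~\ref{th:unit} gives ratio $\frac{q}{q-1}L+O(\ln(L+2))$. This is a constant once $k-d\ge\ln\Delta$, whereas (\ref{eq:GL}) always carries a factor $\log n$. For fixed $D$, the coefficient of $\ln\Delta$ matches Theorem~\ref{th:hard} up to the factor $q/(q-1)$. Finally, Theorem~\ref{th:help} gives ratio $O(\log\Delta)$ for unit costs in the presence of helpers.

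Unlike the schemes of \cite{GL12}, ours use coding, so they do not bound the coding advantage. Coding cannot be avoided here: if each client of a complete graph misses one packet, all different, then two coded broadcasts suffice, but $n$ uncoded ones are needed.

The difficulty in rounding the cut-set bound is one of timing. The bound says how often each client should speak, but a client must first learn something worth saying. We therefore satisfy a backbone of clients one at a time, and use it to supply the others with fresh combinations of all $k$ packets. Backbone clients collect data from distances on many different scales. The main step, Lemma~\ref{lem:key}, pays for all these scales together.

Several ingredients are standard. We use random linear coding \cite{Ho06}, analyzed through orthogonal vectors as in \cite{H11}, randomized rounding \cite{RT87}, and lower bounds by growing balls \cite{GW95,GMNS99}. The backbone order is a variant of Prim's. The first phase in Section~\ref{sec:unit} adapts the usual way of connecting a dominating set \cite{GK98}. That coding over logarithmically many packets can save a logarithmic factor was shown for radio networks in \cite{AGHK12}.

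Section~\ref{sec:model} sets up the model and basic tools. Section~\ref{sec:hard} gives the hardness bound, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:end} some open questions.

\section{Model Definition and Preliminaries}\label{sec:model}

\subsection{Data exchange with costs}

Packets are elements of $F_q$, each held by at least one client, and the costs $w(v)$ are positive rationals. A scheme is a fixed sequence of senders. Each sends one element of $F_q$, which may be any function of what the sender knows at that time. $\OPT$ is the least cost of a scheme after which all clients can decode $X$. We assume that $n\ge3$ and that some client misses a packet.

An \emph{efficient} algorithm is a randomized one whose expected running time is polynomial in $n$, $k$, $\log q$ and the encoding length of $w$. It must always output a valid scheme within the stated ratio.

For $\emptyset\ne S\subseteq V$, let $\Gamma(S)$ be the set of clients outside $S$ with a neighbor in $S$. Let $f(S)$ be the number of packets that nobody in $S$ holds initially. Write $N(v)=\Gamma(\{v\})$, $f(v)=f(\{v\})$, $z(S)=\sum_{v\in S}z_v$ and $y^+=\max\{y,0\}$. The cut-set program \cite{CXW10,CW14}, with costs, is
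\[
\begin{array}{ll}
\text{Minimize}&\sum_v w(v)z_v\\
\text{subject to}& z(\Gamma(S))\ge f(S),\quad \emptyset\ne S\subseteq V,\\
& z\ge0 .
\end{array}
\]
Throughout, $z$ is an optimal solution and $\LP$ is its value. By optimality, $z_v\le k$ for all $v$.

\begin{lem}\label{lem:lp}
$\LP\le\OPT$, and $z$ can be found in polynomial time.
\end{lem}
\begin{prf}
Fix the values of the packets held in $S$. Everything that $S$ learns is then determined by the broadcasts of $\Gamma(S)$. These must distinguish $q^{f(S)}$ possibilities, so there are at least $f(S)$ of them. Thus the broadcast counts of any valid scheme are feasible.

The function $z(S\cup\Gamma(S))-z(S)+|\bigcup_{v\in S}X_v|-k$ is submodular. Minimizing it over the sets containing $c$, for each $c\in V$, is a separation oracle, and the ellipsoid method applies \cite{GLS81}.
\end{prf}

It suffices to construct valid schemes of \emph{expected} cost at most $\rho\cdot\LP$. By Markov's inequality, a run then costs at most $(\rho+1)\LP$ with probability at least $1/(\rho+1)$, and we repeat until this happens. Exponentially small errors in sampling affect only this probability.

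Our schemes are linear. Let $W_v\subseteq F_q^k$ be the space of coefficient vectors of the combinations that $v$ currently knows, and let
\[
g(S)=k-\dim\textstyle\sum_{v\in S}W_v .
\]
Initially $g=f$, and $g$ never increases. A client $v$ is \emph{complete} if $g(v)=0$.

\subsection{Random combinations}

A \emph{token} is a random vector $\alpha\in F_q^k$ with independent entries. For $q\ge3$ each entry is uniform on $F_q\setminus\{0\}$. For $q=2$ it equals $1$ with probability $3/4$. A client \emph{fires} $\alpha$ by broadcasting $\sum_j\alpha_jx_j$.

In a \emph{sample of rate $\tau$}, each client $v$ independently receives $\Po(\gamma\tau z_v)$ independent tokens, where $\Po$ denotes a Poisson variable with the given mean. For $H\subseteq\Gamma(S)$, let $f(S\mid H)$ be the codimension of the span of the initial packets of $S$ and the tokens of $H$. Once $H$ has fired these tokens, $g(S)\le f(S\mid H)$. We use the Chernoff bound
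\begin{equation}\label{eq:ch}
\Pr[\Po(\mu m)\le m]\le(\mu e^{1-\mu})^m\qquad(\mu\ge1).
\end{equation}

\begin{lem}\label{lem:sample}
For a sample of rate $\tau\ge4$ and $H\subseteq\Gamma(S)$:

(a) $\E f(S\mid H)\le(f(S)-z(H))^++2\tau^2e^{-\tau}z(H)$.

(b) If $z(H)\ge f(S)/2$, then $\Pr[f(S\mid H)>0]\le\tau e^{-\tau/4}$.
\end{lem}
\begin{prf}
Assume $m=f(S)\ge1$, and expose the tokens one by one. While the span is proper, choose $\xi\ne0$ orthogonal to it. The support of $\xi$ has some size $s\le m$, and a token with $\langle\alpha,\xi\rangle\ne0$ enlarges the span.

For $q\ge3$ this has probability $1$ if $s=1$. It always has probability at least $1-1/(q-1)\ge1/2$, as one sees by fixing all entries but one. For $q=2$ the probability is $(1-(-1/2)^s)/2$, which is $3/4$ if $s=1$ and is always at least $3/8$. Put $\sigma=1$ if $m=1$ and $\sigma=1/2$ otherwise. In all cases the probability is at least $\sigma/\gamma$. Hence $f(S\mid H)$ is stochastically dominated by $(m-\Po(\sigma\tau z(H)))^+$. Now (\ref{eq:ch}) with $\mu=\tau/4$ gives (b).

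The function $\varphi(\zeta)=\E(m-\Po(\sigma\tau\zeta))^+$ has derivative $-\sigma\tau\Pr[\Po(\sigma\tau\zeta)<m]$, so it is decreasing and convex. We have $\varphi(0)=m$ and $\varphi(m)\le2\tau^2e^{-\tau}m$. Indeed, $\varphi(m)=e^{-\tau}$ if $m=1$, and for $m\ge2$ inequality (\ref{eq:ch}) gives $\varphi(m)\le m(\frac\tau2e^{1-\tau/2})^2$. Convexity on $[0,m]$ and monotonicity beyond $m$ give (a).
\end{prf}

\subsection{Distances and anchors}

Let $\ell(u,v)$ be the least total cost of the vertices on a $u$--$v$ path, both ends included. It is symmetric and satisfies the triangle inequality. If $u$ knows a symbol, then for cost $\ell(u,v)$ we can relay it to $v$ and have $v$ broadcast it. Put $\ell(\Omega,v)=\min_{u\in\Omega}\ell(u,v)$ and
\[
B(c,r)=\{c\}\cup\{u:\ell(c,u)\le r\}.
\]

A client $c$ is an \emph{anchor} if $w(c)\le2w(u)$ for all $u\in N(c)$. Starting at $v$, move to a neighbor of less than half the current cost for as long as possible. This ends at an anchor, which we fix and denote by $a(v)$. It satisfies
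\begin{equation}\label{eq:anchor}
\ell(a(v),v)\le2w(v).
\end{equation}

\begin{lem}[Gathering]\label{lem:gather}
At any time, a client $c$ can be made complete for cost at most $\int_0^\infty g(B(c,r))\,dr$. If $c$ is an anchor, this is at most $3\,\LP$.
\end{lem}
\begin{prf}
Scan the other clients $u$ by increasing $\ell(c,u)$, greedily extending a basis of $W_c$ by vectors of $W_u$. Relay each chosen combination to $c$. Exactly $g(B(c,r))$ of them come from distance greater than $r$, which gives the integral.

Now let $c$ be an anchor and $v\in\Gamma(B(c,r))$. If $v\in N(c)$, then $r<\ell(c,v)\le3w(v)$. Otherwise $\ell(c,v)-w(v)\le r<\ell(c,v)$. So for each $v$ these radii have measure at most $3w(v)$. Integrate the inequality $g(B(c,r))\le z(\Gamma(B(c,r)))$.
\end{prf}

\section{Intractability Results}\label{sec:hard}

Dinur and Steurer \cite[Corollary~1.5]{DS14} proved that, for every $\varepsilon>0$, Set Cover is NP-hard to approximate within $(1-\varepsilon)\ln N$, where $N$ is the size of the instance. We combine this with the reduction of \cite[Example~3]{CW14}, using $D$ packets in place of one.

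\begin{theo}\label{th:hard}
Fix $q$, $\varepsilon>0$ and $1\le D\le k$. Data exchange is NP-hard to approximate within $(1-\varepsilon)\ln n/D$, even if costs are unit and every unsatisfied client misses exactly $D$ packets.
\end{theo}
\begin{prf}
Take the incidence graph of a Set Cover instance and join the set vertices by a path, so that $n\le N$. Set vertices hold all packets. Element vertices hold all but $x_1,\dots,x_D$. A cover of size $s$ gives a scheme of cost $Ds$. Conversely, the set vertices that speak in a valid scheme form a cover. So ratio $\rho$ for data exchange gives ratio $\rho D$ for Set Cover.
\end{prf}

\section{Approximation Algorithm}\label{sec:alg}

We first describe the algorithm for arbitrary costs and bound its gathering cost and its firing cost. We then turn to helpers and to unit costs.

\subsection{The algorithm}

Set
\[
T=4+\ln\Delta+2\ln(1+\ln\Delta),\qquad M=\sqrt T,
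\]
and $\lambda=8\ln(3T^2)$. Since $T\le4(1+\ln\Delta)$ and $\lambda e^{-\lambda/8}<3$, we have
\begin{equation}\label{eq:par}
2T^2e^{-T}\le1/\Delta,\qquad p:=\lambda e^{-\lambda/4}\le1/T^2 .
\end{equation}
Draw three independent samples. The \emph{first} and \emph{second} have rate $\lambda$, and their tokens are called \emph{early}. The third has rate $T$, and its tokens are called \emph{late}.

A \emph{scale} is a number $2^j$ with $j\in\mathbb Z$. For an anchor $c$, a scale $t$ and $0\le r\le t/16$, define
\begin{align*}
H(c,t,r)&=\{v\in\Gamma(B(c,r)):w(v)>t/16\},\\
\psi(c,t,r)&=\big(f(B(c,r))-z(H(c,t,r))\big)^+ .
\end{align*}
Thus $\psi$ is the demand of the ball that $z$ leaves to cheap senders. No member of $H(c,t,r)$ lies in $B(c,t/16)$. Hence $H(c,t,r)$ grows with $r$, and $\psi(c,t,r)$ is nonincreasing in $r$.

Call $(c,t)$ \emph{lucky} if the first sample satisfies
\[
f(B(c,r)\mid H(c,t,r))=0
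\]
for every $r\le t/16$ with $z(H(c,t,r))\ge f(B(c,r))/2$. By monotonicity, only the smallest such ball needs to be checked. So by Lemma~\ref{lem:sample}(b), a fixed pair is unlucky with probability at most $p$.

The algorithm maintains a set $\Omega$ of complete anchors. No token is fired twice. A complete client $v$ fires a token by itself, for cost $w(v)$. Otherwise the nearest member of $\Omega$ computes the symbol and relays it, for total cost $\ell(\Omega,v)\ge w(v)$.

\begin{enumerate}
\item Complete a fixed anchor $c_0$ by Lemma~\ref{lem:gather}, and set $\Omega=\{c_0\}$.
\item While some anchor is outside $\Omega$:
\begin{enumerate}
\item Every $v$ with $\ell(\Omega,v)\le34w(v)$ fires its early tokens.
\item For each anchor $a\notin\Omega$, let $t(a)$ be the least scale that is at least $\ell(\Omega,a)$. The \emph{key} of $a$ is $t(a)$ if $(a,t(a))$ is lucky, and $Mt(a)$ otherwise. Choose $c$ of least key, breaking ties in a fixed order, and put $t=t(c)$.
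\item If $(c,t)$ is unlucky, every $v\in H(c,t,t/16)$ fires its late tokens.
\item Complete $c$ by Lemma~\ref{lem:gather} and add it to $\Omega$.
\end{enumerate}
\item Fire all remaining early tokens, and then all remaining late tokens.
\item Take the non-anchors $v$ by increasing cost. The cheapest neighbor of $v$ completes $v$ with $g(v)$ broadcasts.
\end{enumerate}

In Step~4 the cheapest neighbor is cheaper than $v$, so it is already complete. Thus the output is always valid.

In any iteration, a client $v\in H(c,t,t/16)$ has a neighbor in $B(c,t/16)$, and so
\begin{equation}\label{eq:near}
\ell(\Omega,v)\le w(v)+2t\le33w(v).
\end{equation}
In particular, $v$ has fired its early tokens by the end of Step~2a.

Let $(c_i,t_i)$, $i\ge1$, be the pairs chosen in Step~2b. They depend only on the first sample. When $c_i$ is chosen, every anchor $a\notin\Omega$ has $Mt(a)\ge t_i$. Therefore
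\begin{align}
\ell(c_h,c_i)&>t_i/2&&(h<i),\label{eq:s1}\\
\ell(c_h,c_j)&>t_i/(2M)&&(h<i\le j).\label{eq:s2}
\end{align}

\subsection{The cost of gathering}

Balls of different scales may be nested, so the proof of Lemma~\ref{lem:gather} could charge one client once per scale. We avoid this by treating the clients near later anchors as free. The point is that doing so at most halves the relevant distances.

\begin{lem}\label{lem:key}
Let $M\ge1$. Any sequence of anchors $c_i$ and scales $t_i$ that satisfies (\ref{eq:s1}) and (\ref{eq:s2}) has
\[
\sum_i\int_0^{t_i/16}\psi(c_i,t_i,r)\,dr\le10M\cdot\LP .
\]
\end{lem}
\begin{prf}
Let $\rho_i=t_i/(8M)$ and $Z_i=\{u:\ell(c_i,u)\le\rho_i\}$. Put $w_i(v)=0$ if $v\in Z_j$ for some $j>i$, and $w_i(v)=w(v)$ otherwise. Let $\ell_i$ be the distance defined by $w_i$.

For $j>i$ we have $\ell(c_i,c_j)>4\rho_j$, so $c_i\notin Z_j$. No neighbor $v$ of $c_i$ is in $Z_j$ either, since that would give $\ell(c_i,c_j)\le2w(v)+\rho_j\le3\rho_j$. Thus $w_i=w$ on $\{c_i\}\cup N(c_i)$.

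We claim that for every $u$,
\begin{equation}\label{eq:half}
\ell(c_i,u)\le2\ell_i(c_i,u).
\end{equation}
Follow an $\ell_i$-shortest path from $c_i$ to $u$. On reaching a vertex of some $Z_j$ with $j>i$, take a detour through $c_j$ to the last vertex of the path in $Z_j$, and continue from the next vertex. Each index is used at most once, and its detour costs at most $2\rho_j$. Let $J=\{j_1,\dots,j_s\}$ be the indices used, in this order, and let $R=\sum_{j\in J}\rho_j$. Outside the detours $w_i=w$. So the claim is clear if $J=\emptyset$, and otherwise
\begin{align*}
\Lambda&:=\ell(c_i,c_{j_1})+\ell(c_{j_1},c_{j_2})+\dots+\ell(c_{j_s},u)\\
&\le\ell_i(c_i,u)+2R .
\end{align*}

Regard $i,j_1,\dots,j_s$ as a path with $s$ links. Say that $j\in J$ \emph{separates} a link with ends $h<h'$ if $h<j\le h'$. Any $J'\subseteq J$, used as a set of thresholds, cuts $\{i\}\cup J$ into $|J'|+1$ nonempty intervals. The path visits all of them, so at least $|J'|$ links are separated by members of $J'$. By Hall's theorem, the members of $J$ can be matched to distinct links that they separate. By (\ref{eq:s2}), a link separated by $j$ contributes more than $4\rho_j$ to $\Lambda$. Hence $4R\le\Lambda$, so $2R\le\ell_i(c_i,u)$. Then $\ell(c_i,u)\le\Lambda\le2\ell_i(c_i,u)$, which is (\ref{eq:half}).

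Let $\beta_i=\rho_i/4$. For $0\le r\le\beta_i$ put
\[
S_i(r)=\{c_i\}\cup\{u:\ell_i(c_i,u)\le r\}.
\]
By (\ref{eq:half}), $S_i(r)\subseteq B(c_i,2r)$, and so
\[
f(B(c_i,2r))\le f(S_i(r))\le z(\Gamma(S_i(r))).
\]
Since $2r\le t_i/16$, every member of $\Gamma(S_i(r))$ of cost above $t_i/16$ lies in $H(c_i,t_i,2r)$. For $w(v)\le t_i/16$, let $y_i(v)$ be the measure of the set of $r\in[0,\beta_i]$ with $v\in\Gamma(S_i(r))$. For other $v$ let $y_i(v)=0$. As $\psi$ is nonincreasing and $t_i/16=2M\beta_i$,
\begin{align*}
\int_0^{t_i/16}\psi(c_i,t_i,r)\,dr&\le2M\int_0^{\beta_i}\psi(c_i,t_i,2r)\,dr\\
&\le2M\sum_vz_v\,y_i(v).
\end{align*}

It remains to prove $\sum_iy_i(v)\le5w(v)$. The argument of Lemma~\ref{lem:gather}, applied to $w_i$, gives $y_i(v)\le3w_i(v)$. If $y_i(v)>0$, then $v$ has a neighbor in $B(c_i,2\beta_i)$, so
\[
\ell(c_i,v)\le3\max\{w(v),\beta_i\}.
\]
We split the indices with $y_i(v)>0$ into two classes.

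If $\beta_i\ge w(v)$, then $v\in Z_i$. Also $w_i(v)>0$, so $i$ is the last index with $v\in Z_i$. This class has at most one index and contributes at most $3w(v)$.

If $\beta_i<w(v)$, then $\ell(c_i,v)\le3t_i/16$. By (\ref{eq:s1}), no two such indices have the same scale. This class contributes at most $\sum\beta_i\le2w(v)$, the sum being geometric.
\end{prf}

\begin{lem}\label{lem:G}
Steps 1, 2d and 4 have total expected cost at most $(320M+36)\LP$.
\end{lem}
\begin{prf}
Step~1 costs at most $3\,\LP$.

For Step~2d, condition on the first sample. Write
\[
I_i=\int_0^{t_i/16}\psi(c_i,t_i,r)\,dr,\qquad H_i=H(c_i,t_i,t_i/16).
\]
The ball $B(c_i,t_i)$ contains a complete client, and $g(B(c_i,r))$ is nonincreasing in $r$. So the gathering costs at most $16\int_0^{t_i/16}g(B(c_i,r))\,dr$.

Suppose $(c_i,t_i)$ is lucky. The early tokens of $H_i$ have been fired. So for each $r\le t_i/16$, either $g(B(c_i,r))=0$ or $z(H(c_i,t_i,r))<f(B(c_i,r))/2$. In both cases $g(B(c_i,r))\le2\psi(c_i,t_i,r)$, and the cost is at most $32I_i$.

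Suppose instead that the late tokens of $H_i$ have been fired, as Step~2c ensures for an unlucky pair. They are independent of the first sample. By Lemma~\ref{lem:sample}(a) and (\ref{eq:par}), the expected cost is at most $16I_i+t_iz(H_i)/\Delta$.

By (\ref{eq:s1}), the balls $B(c_i,t_i/16)$ of one scale are disjoint. So a client $v$ lies in at most $\Delta$ sets $H_i$ of each scale, and only for scales below $16w(v)$. Therefore $\sum_it_iz(H_i)\le32\Delta\cdot\LP$. With Lemma~\ref{lem:key}, Step~2d has expected cost at most $(320M+32)\LP$.

After Step~3, Lemma~\ref{lem:sample}(a) gives $\E g(v)\le z(N(v))/\Delta$. Since the cheapest neighbor serves $v$, Step~4 has expected cost at most $\frac1\Delta\sum_v\sum_{u\in N(v)}w(u)z_u\le\LP$.
\end{prf}

\subsection{The cost of firing}

Relaying every late token would multiply the term $\ln\Delta$ by a constant. We show that most late tokens come from clients that are already complete or are very close to $\Omega$. This is the reason for postponing unlucky anchors.

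\begin{lem}\label{lem:F}
The expected cost of firing all tokens is at most $\gamma\,(T+140\,T/M+68\lambda+99)\LP$.
\end{lem}
\begin{prf}
By (\ref{eq:anchor}) and (\ref{eq:near}), an early token of $v$ costs at most $34w(v)$ and a late one at most $33w(v)$. So the early tokens contribute at most $68\gamma\lambda\,\LP$.

Let $F_v$ be the set of $u\in N(v)$ such that $(a(u),t')$ is unlucky for some scale $t'$ with $70w(v)/M<t'<70w(v)$. Call $v$ \emph{good} if the second sample has $f(\{v\}\mid N(v)\setminus F_v)=0$.

There are at most $1+\log_2M\le T$ such scales, so $\Pr[u\in F_v]\le1/T$. By Markov's inequality, $z(F_v)>z(N(v))/2$ has probability at most $2/T$. The set $F_v$ depends only on the first sample. Lemma~\ref{lem:sample}(b), applied to the second, shows that $v$ fails to be good with probability at most $2/T+p\le3/T$.

We claim that each late token of a good client $v$ costs at most $(1+140/M)w(v)$. If it is fired in Step~3, then $v$ is complete. Otherwise it is fired in Step~2c, for an unlucky pair $(c,t)$. If $Mt\le70w(v)$, the claim follows from (\ref{eq:near}). So let $Mt>70w(v)$. It suffices to show that every $u\in N(v)\setminus F_v$ has fired its early tokens, for then $v$ is complete.

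If $w(u)\ge w(v)$, then $\ell(\Omega,u)\le33w(v)+w(u)\le34w(u)$, as required. Let $w(u)<w(v)$, and suppose that $a=a(u)$ is not in $\Omega$. Then
\[
\ell(\Omega,a)\le\ell(\Omega,v)+\ell(u,a)\le35w(v),
\]
so $t(a)<70w(v)<Mt$. But the key of $a$ is at least the key of $c$, which is $Mt$. Hence $(a,t(a))$ is unlucky and $t(a)\ge t>70w(v)/M$. This contradicts $u\notin F_v$. So $a\in\Omega$ and $\ell(\Omega,u)\le2w(u)$, which proves the claim.

Goodness is independent of the late sample. The late tokens of $v$ therefore have expected cost at most
\[
\gamma Tz_vw(v)\,(1+140/M+99/T).
\]
Summing over $v$ completes the proof.
\end{prf}

We can now prove the main result.

\begin{theo}\label{th:main}
On connected undirected graphs with arbitrary positive costs, for any $k$ and any initial packet sets, an efficient algorithm finds a linear scheme over $F_q$ of cost at most
\[
\Big(\gamma\ln\Delta+O\big(\min\{\sqrt{\ln\Delta},\ \ln\ln(nk)\}\big)\Big)\cdot\LP .
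\]
Here $\LP\le\OPT$, the implied constant is absolute, $\gamma=1$ for $q\ge3$, and $\gamma=4/3$ for $q=2$.
\end{theo}
\begin{prf}
With $M=\sqrt T$, Lemmas~\ref{lem:G} and~\ref{lem:F} give the error term $O(\sqrt{\ln\Delta})$. We obtain the other error term from a variant of the algorithm, and return the cheaper of the two schemes.

Let $s=1+\log_2(32nk)$, and take $\lambda=8\ln(3sT)$, so that $p\le1/(sT)$. Let $A$ be the set of anchors $a$ for which $(a,t)$ is lucky at all scales $t\ge\LP/(nk)$. A pair with $t\ge32\,\LP$ is always lucky. Indeed, the members of $H(a,t,r)$ then cost more than $2\,\LP$, so $z(H(a,t,r))<1/2$, and only balls with $f=0$ are tested. Hence at most $s$ scales matter, and $\Pr[a\notin A]\le1/T$.

Run Step~2 in two passes. The first chooses the member of $A\setminus\Omega$ with least $t(a)$, and fires no late tokens. The second starts when $A\subseteq\Omega$. It chooses the remaining anchor with least $t(a)$, and always fires the late tokens of $H(c,t,t/16)$. The order again depends only on the first sample. Each pass satisfies (\ref{eq:s1}) and (\ref{eq:s2}) with $M=1$.

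An iteration of the first pass either is lucky or has $t<\LP/(nk)$. In the latter case its gathering costs at most $kt\le\LP/n$. So the proof of Lemma~\ref{lem:G}, with Lemma~\ref{lem:key} applied to each pass, bounds the expected cost of Steps~1, 2d and~4 by $O(\LP)$.

Redefine $F_v=\{u\in N(v):a(u)\notin A\}$. As in Lemma~\ref{lem:F}, $v$ is good with probability at least $1-3/T$. By (\ref{eq:anchor}), all of $N(v)\setminus F_v$ fire their early tokens before any late token is fired. So good clients are complete by then, and firing has expected cost at most $\gamma(T+68\lambda+99)\LP$. Finally, $T-\ln\Delta$ and $\lambda$ are both $O(\ln\ln(nk))$.
\end{prf}

Since $\Delta<n$, Theorem~\ref{th:hard} with $D=1$ shows that for $q\ge3$ no efficient algorithm has a smaller leading constant, unless $\mathrm{NP}=\mathrm{ZPP}$.

\subsection{Helpers}

Lemma~\ref{lem:key} does not require the sequence to contain all anchors. This lets us treat instances in which only the clients in a nonempty set $U$ must decode. The others may still hold packets and broadcast.

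\begin{theo}\label{th:help}
If all members of $U$ are anchors, and in particular if costs are unit, data exchange with helpers on a connected undirected graph can be efficiently approximated within $O(\log\Delta)$.
\end{theo}
\begin{prf}
Keep only the constraints with $S\cap U\ne\emptyset$. Lemma~\ref{lem:lp} holds for this program. Run Steps~1 and~2 with $U$ in place of the set of anchors and with no early tokens. Always choose the least $t(a)$, and always fire the late tokens of $H(c,t,t/16)$. Then (\ref{eq:s1}) and (\ref{eq:s2}) hold with $M=1$.

Every set whose constraint is used in Lemma~\ref{lem:gather} or Lemma~\ref{lem:key} contains one of the chosen anchors, and so meets $U$. As in Lemma~\ref{lem:G}, Steps~1 and~2d have expected cost $O(\LP)$. By (\ref{eq:near}), firing has expected cost at most $33\gamma T\cdot\LP$.
\end{prf}

\subsection{A tighter bound for unit costs}\label{sec:unit}

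Now let $w\equiv1$, and recall $L$ from (\ref{eq:L}). Summing the constraints for single clients gives
\begin{equation}\label{eq:sum}
n(k-\bar d)=\textstyle\sum_vf(v)\le\Delta\cdot\LP .
\end{equation}
Let $P$ be a maximal set of clients that are pairwise at least three hops apart. Every client is within two hops of $P$.

\begin{lem}\label{lem:pack}
All clients of $P$ can be made complete with at most $5\,\LP$ broadcasts.
\end{lem}
\begin{prf}
Let $Y$ be the set of current holders of a packet, and suppose $P\not\subseteq Y$. We claim that some member of $P\setminus Y$ is within five hops of $Y$. This is clear if all clients are within two hops of $Y$. Otherwise take a client exactly three hops from $Y$. A member of $P$ within two hops of it has the required property.

So we can deliver the missing packets to $P$ one at a time, using at most five broadcasts per delivery. The neighborhoods of the members of $P$ are disjoint, so the number of deliveries is at most $\sum_{c\in P}f(c)\le\sum_{c\in P}z(N(c))\le\LP$.
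\end{prf}

\begin{theo}\label{th:unit}
For unit costs and every $q$, data exchange on connected undirected graphs can be efficiently approximated within
\[
\frac{q}{q-1}\big(L+\ln(L+2)+3\big)+11=O\Big(1+\frac{\ln\Delta}{D}\Big).
\]
\end{theo}
\begin{prf}
Let $\theta=1-1/q$ and $\mu=L+\ln(L+2)+3$. Since $\mu\le2(L+2)$, we have $\mu-1-\ln\mu\ge L+1$.

First complete $P$ by Lemma~\ref{lem:pack}. Then give each $v$ an independent Poisson clock of rate $z_v$, and run the clocks for time $\mu/\theta$. At each ring of its clock, $v$ fires a fresh uniform vector of $F_q^k$. This takes one broadcast if $v$ is complete. Otherwise it takes at most three, with the symbol computed in $P$.

A uniform vector lies outside a given proper subspace with probability at least $\theta$. Suppose that $f(v)>0$ and that the clocks ran forever. The time at which $X_v$ and the vectors drawn by $N(v)$ first span $F_q^k$ has mean at most $f(v)/(\theta z(N(v)))\le2$. This time is independent of the clock of $v$. So in expectation at most $2z_v$ rings find $v$ incomplete, and the phase has expected cost at most $(\mu/\theta+4)\LP$.

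At the end of the phase, a client with $f(v)=m\ge1$ has, by (\ref{eq:ch}),
\[
\E g(v)\le m(\mu e^{1-\mu})^m\le me^{-m(L+1)}\le e^{-mL}.
\]
If $L=\ln\Delta/D$, this is at most $1/\Delta\le f(v)/\Delta$. Otherwise it is at most $e^{-L}\le(k-\bar d)/\Delta$. In both cases (\ref{eq:sum}) gives $\E\sum_vg(v)\le\LP$.

While some client is incomplete, the spaces $W_v$ are not all equal, since their sum is $F_q^k$. By connectivity, some adjacent $u,v$ have $W_u\not\subseteq W_v$, and one broadcast by $u$ lowers $g(v)$. So at most $\sum_vg(v)$ further broadcasts finish the exchange.

The total expected cost is at most $(\mu/\theta+10)\LP$. The repetition described after Lemma~\ref{lem:lp} adds one to the ratio.
\end{prf}

\section{Concluding Remarks}\label{sec:end}

On undirected graphs and for $q\ge3$, data exchange with arbitrary positive costs has the same approximation threshold as Set Cover. Our bounds are relative to the cut-set program, so they also limit what can be gained by splitting packets.

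For $q=2$, the best leading constant lies between $1$ and $4/3$, and we have not determined it. We also do not know whether the error term in Theorem~\ref{th:main} can be made constant. The proofs use the symmetry of $\ell$, and they do not cover directed graphs.

\end{document}
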